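# Interaction Weights Can Remove the Exponential Cost of Interior Stability in Random Multi-Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—For generic random games with $m=2$ or $3$ populations and two strategies each, every conditional stability probability derived by Song, Duong, and Han equals $2^{-m}$. We ask how far this value can be exceeded when payoffs remain independent and centred but interactions have unequal weights. For every $m$, we construct weights under which the interior equilibrium of a Gaussian game, given that it exists, is locally asymptotically stable with probability at least $\exp(-e^{K\sqrt{\log m}})=\exp(-m^{o(1)})$, where $K$ is an absolute constant. Stable interior coexistence then has probability at least $2^{-m-m^{o(1)}}$, compared with $4^{-m}$ for uncoupled populations. The base $1/2$ is optimal when the replicator coefficients are independent Gaussians. When the payoff entries are independent Gaussians, no weights give a base above $0.562$. Our weights span many orders of magnitude, but weights in $\{0,1\}$ suffice for i.i.d. payoffs from one fixed heavy-tailed law. The network is a ring with shortcuts. Their number is optimal, up to $K$, among stable networks whose feedback cycles are all negative and share a population.

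**Index Terms**—Random games, multi-population replicator dynamics, interaction weights, Hurwitz stability, parametric shortest paths.

## I. Introduction

Interacting populations can retain all their strategies at rest only at an interior equilibrium of the replicator dynamics [1]. With random payoffs, stable coexistence therefore requires two events: this equilibrium must exist, and it must be stable. Since May's work [2], stability has been expected to become very unlikely as the system grows. We study how unlikely it must be when the strengths of the interactions can be chosen, but the payoffs are independent and have no bias towards a stabilising sign.

Song, Duong, and Han [3] analysed random games with $m=2,3$ populations and two strategies each. For generic games, they showed that stability given existence has probability $2^{-m}$ for every equilibrium when $m=2$, and for every boundary equilibrium when $m=3$. Their simulations give about $0.10$ for the three-population interior equilibrium. Their exclusive games, in which the populations are uncoupled, give $2^{-m}$ when extended to any $m$. So does complete separation of time scales, which reduces stability to the signs of $m$ nested minors [4]. A matrix with i.i.d. centred Gaussian entries is stable far less often, since its stability is a large deviation at speed $m^2$ [5].

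These results suggest that each population costs at least one fair coin toss. The theory of potentially stable sign patterns [6], [7] shows that stable matrices can have fewer independent cycles than rows. However, it asks only for one stable matrix with a given pattern, and the set of such matrices may be very thin. We know of no published ensemble with independent centred Gaussian entries whose stability probability decays more slowly than exponentially.

We construct such an ensemble within the model of [3], extended by interaction weights. In our network, only $m^{o(1)}$ coin tosses are needed to make every feedback cycle negative, and the weights then ensure stability for all typical payoff magnitudes. The construction starts from the parametric shortest-path networks of Carstensen [8] and Mulmuley and Shah [9], as presented by Gajjar and Radhakrishnan [10]. The connection between such networks and Newton polygons is discussed in [11].

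The paper makes three contributions.

1. We construct weighted Gaussian games with conditional interior-stability probability at least $\exp(-m^{o(1)})$, under both sampling models of [3].
2. We obtain the same bound with equal active weights for i.i.d. payoffs from a fixed heavy-tailed law.
3. We bound the probability of coexistence for all weights in the Gaussian models, and show that our mechanism cannot give an essentially better bound.

Section II sets up the model. Section III treats four populations, Section IV states the general results, and Section V concludes. The Supplementary Material, included below, contains the remaining proofs in full.

## II. Models and Methods

### A. General setting

Let $x_i$ be the frequency of the first strategy in population $i$. As in [3], population $i$ has strategies $2i-1$ and $2i$, and $\beta_{kl}$ is the payoff to strategy $k$ against strategy $l$. We multiply the payoffs that population $i$ receives from population $j$ by a deterministic weight $w_{ij}\ge0$. The dynamics is

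$$
\dot x_i=x_i(1-x_i)f_i(x),\qquad f_i(x)=\sum_j w_{ij}\bigl[A_{ij}x_j+B_{ij}(1-x_j)\bigr],\tag{1}
$$

where $A_{ij}=\beta_{2i-1,2j-1}-\beta_{2i,2j-1}$ and $B_{ij}=\beta_{2i-1,2j}-\beta_{2i,2j}$.

The block $(i,j)$ is *active* if $w_{ij}>0$, and we then draw an arc $i\to j$. The generic, diversity, exclusive, and avoidance games of [3] have weights in $\{0,1\}$.

Write $f(x)=Cx+\boldsymbol d$. Let $E$ be the event that $C$ is invertible and $x^*=-C^{-1}\boldsymbol d$ lies in $(0,1)^m$. The Jacobian at $x^*$ is

$$
J=\operatorname{diag}\bigl(x_i^*(1-x_i^*)\bigr)\,C .
$$

Let $S$ be the event that $J$ is *Hurwitz*, meaning that all its eigenvalues have negative real parts. This implies local asymptotic stability.

### B. Random payoffs

We use weighted versions of the two models in [3].

- *Payoff sampling:* the $\beta_{kl}$ are independent $\mathcal N(0,1)$ variables.
- *Coefficient sampling:* $C_{ij}=w_{ij}G_{ij}$ and $d_i=w_i'G_i'$, where all $G_{ij},G_i'$ are independent $\mathcal N(0,1)$ variables and the $w_i'\ge0$ are further weights.

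The weights are chosen before the payoffs are drawn. For uncoupled populations under payoff sampling, $\mathbb P(E)=\mathbb P(S\mid E)=2^{-m}$, so $\mathbb P(E\cap S)=4^{-m}$.

### C. Rings with shortcuts

A *ladder* is the directed path $0\to1\to\dots\to m$ together with *chords* $u\to v$, where $v\ge u+2$. Each chord $e$ has a cost $c_e>0$. Among parallel chords we keep only a cheapest one.

A *route* $P$ is a directed path from $0$ to $m$. Its *skip* $s(P)$ is the number of vertices it misses, and its cost $c(P)$ is the total cost of its chords. Put

$$
\phi(s)=\min\{c(P):s(P)=s\}.
$$

The ladder is *convex* if $\phi$ is finite on $\{0,\dots,m-1\}$ and has positive second differences there.

Identifying $0$ with $m$ gives a network on $m$ populations. We call the identified vertex the *hub* and the path arcs the *ring*. The cycles of this network are exactly the routes, and any two of them meet at the hub. Hence every matrix $J$ supported on the network satisfies

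$$
\det(zI-J)=z^m-\sum_P J(P)\,z^{s(P)},\qquad J(P)=\prod_{e\in P}J_e .\tag{2}
$$

## III. Four-Population Analytical Results

The value $2^{-m}$ can already be exceeded when $m=4$. The example uses six active blocks; stable patterns of this size are known [6].

**Lemma 1.** *Under payoff sampling, let the nonzero weights be*

$$
w_{11}=1,\quad w_{12}=\varepsilon,\quad w_{21}=\varepsilon^{-2},\quad w_{23}=\varepsilon^{-3},\quad w_{34}=\varepsilon^{3},\quad w_{42}=1 .
$$

*Then $\mathbb P(E)\to1/16$ and $\mathbb P(S\mid E)\to1/8$ as $\varepsilon\to0$.*

*Proof.* Divide each equation $f_i=0$ by its largest weight. Almost surely, $x^*$ converges to the solution of $A_{ij}x_j+B_{ij}(1-x_j)=0$ for $ij\in\{11,23,34,42\}$. This limit is interior exactly when $A_{ij}B_{ij}<0$ on these four blocks, which has probability $1/16$. Otherwise it almost surely lies outside the closed cube.

Put $a=-J_{11}$, $b=-J_{12}J_{21}$, and $c=-J_{23}J_{34}J_{42}$. The characteristic polynomial is

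$$
z^4+az^3+bz^2+cz+ac .
$$

By the Routh–Hurwitz criterion, it is stable exactly when $a,c>0$ and $b>a^2+c/a$. Given that the limit is interior, $a$, $\varepsilon b$, and $c$ converge almost surely to nonzero limits with independent uniform signs. All three are positive with probability $1/8$. ∎

## IV. Many-Population Analytical Results

Throughout, $K$ is a sufficiently large absolute constant and

$$
R_m=\exp\bigl(K\sqrt{\log m}\bigr)=m^{o(1)}.
$$

### A. Weighted Gaussian games

The main combinatorial step is the following.

**Lemma 2.** *For every $m\ge2$, there is a convex ladder with $\exp(O(\sqrt{\log m}))$ chords.*

**Theorem 1 (Interior stability under independent Gaussian payoffs).** *For every $m\ge2$, under either payoff sampling or coefficient sampling, there are weights such that*

$$
\mathbb P(S\mid E)\ge e^{-R_m},\qquad \mathbb P(E\cap S)\ge 2^{-m}e^{-R_m}.\tag{3}
$$

*At most $m+R_m$ blocks are active, and exactly one of them is a within-population block.*

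Thus no upper bound of the form $\mathbb P(S\mid E)\le\exp(-m^{\delta})$, with fixed $\delta>0$, can hold for all weights and all large $m$.

**Idea of proof:** Take a convex ladder with $r$ chords and give chord $e$ the weight $\varepsilon^{c_e}$. The ring then determines the equilibrium, which is interior with probability about $2^{-m}$. All cycles are negative with probability $2^{-r-1}$. In that case, after the hub's weights are rescaled, the coefficients in (2) are positive and strongly log-concave. This forces all $m$ eigenvalues to be real and negative. The difficulty lies in Lemma 2, where every skip must occur and one route must visit every vertex used in the construction.

### B. Games with equal active weights

Only a few blocks need unusual magnitudes. A sufficiently broad payoff distribution supplies these by chance.

**Theorem 2.** *Let the payoff entries be i.i.d. with density*

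$$
\frac{1}{2\pi|t|\,(1+\log^2|t|)},\qquad t\ne0 .
$$

*For every $m\ge2$, there are weights $w_{ij}\in\{0,1\}$ for which (3) holds.*

### C. Limits to further improvement

**Theorem 3.** *For all weights, $\mathbb P(E)\le2^{-m}$ under coefficient sampling, and*

$$
\mathbb P(E)\le\Bigl(\tfrac{2}{\pi}\log(1+\sqrt2)\Bigr)^m<0.562^m
$$

*under payoff sampling.*

Let $q_m^*$ be the supremum of $\mathbb P(E\cap S)$ over all weights. Theorems 1 and 3 give $(q_m^*)^{1/m}\to1/2$ under coefficient sampling. Under payoff sampling, every limit point of $(q_m^*)^{1/m}$ lies in $[0.5,\,0.562)$.

The last result concerns the mechanism behind Theorem 1.

**Theorem 4.** *Let $J$ be a real Hurwitz matrix of order $m\ge3$ with $m+r$ nonzero entries. Suppose that one vertex lies on every cycle of its digraph and that every cycle has a negative product of entries. Then $r\ge\exp(c\sqrt{\log m})$ for an absolute constant $c>0$.*

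Making every cycle of such a network negative prescribes $r+1$ independent signs. This mechanism can therefore improve (3) only in the value of $K$.

## V. Conclusion

With suitable weights, requiring the interior equilibrium to be stable costs only a subexponential factor beyond its existence. This holds for independent centred Gaussian payoffs and with just one self-interacting population. The conditional probabilities $1/4$ and $1/8$ found in [3] therefore do not extend to an exponential upper bound over weighted networks.

The results concern local stability, and our weights and constants are extreme. We do not evaluate interior stability for equal-weight Gaussian games, including the three-population case left open in [3]. We also leave open whether $0.562$ can be replaced by $1/2$, and whether other weighted Gaussian networks achieve $\mathbb P(S\mid E)\ge m^{-O(1)}$.

## Supplementary Material

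Write $[n]=\{0,\dots,n-1\}$. A *layered network* is a directed graph whose vertices are arranged in layers, with each arc leading from one layer to the next. A *traversal* is a path from the first layer to the last. Lengths and costs add along paths.

Lemma 2 is proved in three steps. Section S1 builds small networks whose least cost is the square of the length. Section S2 reduces the room they occupy, and Section S3 places them inside one path.

### S1. Networks with quadratic cost

**Lemma S1.** *Let $L\ge1$ and $N_L=48^L2^{L(L-1)/2}$. There is a layered network with $e^{O(L)}$ arcs, nonnegative integer arc lengths, and real arc costs, such that every traversal has length $y\in[N_L]$ and cost at least $y^2$. Every $y\in[N_L]$ is the length of a traversal of cost exactly $y^2$.*

The three-copy recursion below is that of [8]–[10], with costs chosen to give an exact parabola.

*Proof.* For integers $l\ge0$ and $H\ge1$, define

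$$
Z(0,H)=\{0\},\qquad Z(l,H)=48H\cdot Z(l-1,2H)+[H].
$$

For $|\gamma|\le1$, we construct a network $\mathcal G(l,H,\gamma)$ whose first layer is $[H]$ and whose layers are labelled by subsets of $[2^lH]$. Only its costs depend on $\gamma$. A traversal that starts at $b$ and has length $y$ and cost $c$ has *excess*

$$
\mathcal E=c-y^2-2\gamma by .
$$

We maintain the following properties, for a function $g$ on $Z(l,H)$ that does not depend on $\gamma$.

- (i) Every traversal has $0\le y\le\max Z(l,H)$.
- (ii) Every traversal either has $\mathcal E\ge1$ or is *exact*, meaning that $\mathcal E=0$, $y\in Z(l,H)$, and it ends at $b+g(y)$.
- (iii) For every $b\in[H]$ and $y\in Z(l,H)$, an exact traversal of length $y$ starts at $b$.

For $l=0$, take the single layer $[H]$ and $g(0)=0$. For $l\ge1$, put $v=16H$ and concatenate four pieces:

1. $\mathcal G(l-1,2H,\gamma/v)$;
2. the reversal of $\mathcal G(l-1,2H,-1/v)$, glued to the first piece along their common last layer;
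3. arcs $b'\to b'+d$ for $b',d\in[H]$, with length $d$ and cost $d^2+2\gamma b'd$;
4. $\mathcal G(l-1,2H,1/v)$.

In the three recursive copies, multiply lengths by $v$ and costs by $3v^2$. Finally, restrict the first layer to $[H]$.

Consider a traversal from $b$ that uses the middle arc $b'\to b'+d$. Let $y_a$ and $\mathcal E_a$, for $a=1,2,3$, be its unscaled lengths and excesses in the three copies, with the second copy read from $b'$. Put $\Sigma=y_1+y_2+y_3$. Then $y=v\Sigma+d$, which gives (i). Expanding the excess gives

$$
\begin{aligned}
\mathcal E={}&v^2\sum_{a<a'}(y_a-y_{a'})^2+3v^2\sum_a\mathcal E_a+2\gamma(b'-b)d\\
&+2v\bigl[\gamma b(3y_1-\Sigma)+3b'(y_3-y_2)+d(3y_3-\Sigma)\bigr].
\end{aligned}\tag{4}
$$

With $\delta=\max_a y_a-\min_a y_a$, it follows that

$$
\mathcal E\ge v^2\delta^2-14vH\delta+3v^2\sum_a\mathcal E_a-2H^2 .
$$

This is at least $1$ if $\delta\ge1$ or some $\mathcal E_a\ge1$.

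Otherwise, all three parts are exact and have a common length $q$. The first two meet at $b+g(q)=b'+g(q)$, so $b'=b$, and (4) gives $\mathcal E=0$. The traversal has length $48Hq+d$ and ends at $b+d+g(q)$. Defining the new function by $48Hq+d\mapsto d+g(q)$ proves (ii). Every choice of $b,d,q$ occurs in this way, which proves (iii).

The network $\mathcal G(L,1,0)$ has fewer than $3^L$ layers of arcs and at most $12^L$ arcs. Use the mixed-radix system with radices $48\cdot2^i$ for $0\le i<L$. Then $Z=Z(L,1)$ consists of the numbers whose $i$th digit is below $2^i$ for every $i$. Let $T$ consist of those whose $i$th digit is a multiple of $2^i$ for every $i$. We have $|T|=48^L$ and $Z+T=[N_L]$.

For each $t\in T$, take a copy of $\mathcal G(L,1,0)$. Add to each arc cost $2t$ times the arc length, and prepend an arc of length $t$ and cost $t^2$. This replaces $(y,c)$ by $(y+t,\,c+2ty+t^2)$, which preserves the difference between cost and squared length. The disjoint union of these copies has the required properties. ∎

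### S2. Modules that occupy little room

A length will eventually be represented by that many consecutive vertices of the ladder. The total length stored in a network must therefore be smaller than the range of values it produces.

A *module of span $M$* is a layered network with at least two layers and real arc costs. Each vertex $v$ has an integer *size* $\ell_v\ge1$, and each vertex in the first or last layer also has an integer *offset* $o_v$. The *value* $X$ of a traversal is the sum of its vertex sizes and its two offsets. We require:

- (M1) Every traversal has $X\in[M]$ and cost at least $X^2$, and equality is attained for every $X\in[M]$.
- (M2) Every offset satisfies $|o_v|\le3M$.
- (M3) $\sum_v(\ell_v+1)\le M/10$.

Since $X$ is additive along a traversal, any affine function of $X$ can be added to the traversal costs by changing the arc costs.

**Lemma S2.** *There are an absolute constant $u_0\ge1$ and a number $Q=\exp(O(\sqrt{\log m}))$ such that, for every $u\in[u_0,m]$, some module has span in $[u/Q,u]$ and at most $Q$ vertices and arcs.*

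The proof lets many straight lines share the same vertices, a device familiar from Hesse's construction [12].

*Proof.* Take the network of Lemma S1, write $N=N_L$, and delete everything that lies on no traversal. Suppose that $R$ arcs remain, in arc layers $1,\dots,D$. They have lengths $\ell_e<N$ and costs $c_e$, and $D\le R$. Prepend an arc of length and cost zero to each first-layer vertex, forming arc layer $0$. Put

$$
\Delta=80R^2,\qquad Y=3DN\Delta^2,\qquad M=DY\Delta .
$$

The new network has a vertex $(e,h)$ of size $\ell_e+1$ for each arc $e$ and each $h\in[(D+1)\Delta]$. For consecutive arcs $e',e$ in layers $i-1,i$, and for $\delta,\eta\in[\Delta]$, add the arc

$$
\bigl(e',\,\eta+(i-1)\delta\bigr)\longrightarrow\bigl(e,\,\eta+i\delta\bigr)
$$

with cost

$$
c_e+DY^2\delta^2+2(DY\delta+N\eta)\ell_e+\mathbf 1_{\{i=1\}}\bigl(2DYN\delta\eta+N^2\eta^2\bigr).
$$

Give $(e,h)$ the offset $(N-Y)h-(D+1)$ in the first layer and $Yh$ in the last.

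A traversal has parameters $(\delta_i,\eta_i)$ for $1\le i\le D$. It projects to an original traversal with length $y$ and cost $c\ge y^2$. Telescoping the increments of $h$ gives

$$
X=U+N\eta_1+y,\qquad U=Y\sum_i\delta_i .
$$

If all $\delta_i$ are equal, then all $\eta_i$ are equal, and the cost is $X^2+c-y^2$. Otherwise, the cost is at least

$$
DY^2\sum_i\delta_i^2\ge U^2+Y^2\ge U^2+2DYN\Delta^2+N^2\Delta^2\ge X^2 ,
$$

where we used $U\le DY\Delta$ and $N\eta_1+y<N\Delta$. Thus the cost is always at least $X^2$. Equality is attained for each value in $DY\cdot[\Delta]+[N\Delta]$, and every value lies between $0$ and the maximum of this set.

Now take one copy for each $t\in N\Delta\cdot[3D^2\Delta]$. Add $t$ to its last-layer offsets and $2tX+t^2$ to its traversal costs. Since $DY=3D^2\Delta\cdot N\Delta$, the disjoint union satisfies (M1). Its offsets have absolute value at most $Y(D+1)\Delta+DY\le3M$, giving (M2). For (M3),

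$$
\sum_v(\ell_v+1)\le(3D^2\Delta)(2R)(2D\Delta)(2N)=\frac{8DR}{\Delta}M\le\frac M{10}.
$$

This module has $e^{O(L)}$ vertices and arcs, and its span satisfies $N_L\le M_L\le N_Le^{O(L)}$. Put $u_0=M_1$, and choose the largest $L$ with $M_L\le u$. Then $L=O(\sqrt{\log m})$ and $u<M_{L+1}\le M_Le^{O(L)}$. ∎

### S3. Proof of Lemma 2

Put $\lambda(s)=-\lceil s/2\rceil$ and $\omega(s)=\lfloor s/2\rfloor+1$. Relabel the vertices of the path as the integers from $\lambda(m-1)$ to $\omega(m-1)$. The *direct chord* $\lambda(s)\to\omega(s)$ skips exactly $s$ vertices.

Choose $0=\rho_0<\rho_1<\dots<\rho_k=m-1$ with $\rho_{j-1}=\lfloor\rho_j/2\rfloor$. We add chords in $k=O(\log m)$ stages. After stage $j$, all chords will lie in $[\lambda(\rho_j),\omega(\rho_j)]$, and $\phi$ will be finite and strictly convex on $\{0,\dots,\rho_j\}$.

Fix a stage and write $\rho=\rho_{j-1}$ and $\rho'=\rho_j$. Let $I$ be the set of the $\rho$ integers strictly between $\lambda(\rho)$ and $\omega(\rho)$. The *old* chords, from earlier stages, skip only vertices of $I$.

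**Step 1: Covering the new skips.** Start at $s=\rho$. While $s<\rho'$, put $u=\min(s-\rho,\rho'-s)/20$ and proceed as follows.

- If $u<u_0$, add the direct chord with skip $s+1$, and increase $s$ by one.
- Otherwise, take a module of span $M\in[u/Q,u]$ from Lemma S2. Assign it the skips $s+1,\dots,s_0$, where $s_0=s+M$, and replace $s$ by $s_0$.

Each module multiplies $s-\rho$ by at least $1+1/(20Q)$, or multiplies $\rho'-s$ by at most $1-1/(20Q)$. The stage therefore uses $O(Q\log m)$ modules and $O(1)$ direct chords.

**Step 2: Placing the modules.** Represent each module vertex $v$ by a *segment* of $\ell_v$ consecutive integers, followed by one spacer. Arrange the segments of each module consecutively, in layer order from left to right. Pack the modules leftwards from $0$, with those of this stage to the left of all earlier ones.

The spans used so far sum to at most $\rho'$. By (M3), all segments lie in $(-\rho'/10,0]$. If this stage uses a module, then $\rho'\ge40$, so all segments lie in $I$.

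For each module of this stage, add three kinds of chords:

- a *link* from the end of segment $v$ to the start of segment $v'$, for each arc $v\to v'$;
- an *entry* from $\lambda(s_0)+o_v$ to the start of each first-layer segment $v$;
- an *exit* from the end of each last-layer segment $v$ to $\omega(s_0)-o_v$.

Both $s_0-\rho$ and $\rho'-s_0$ are at least $19M$. By (M2),

$$
\begin{aligned}
&\text{entries start in }[\lambda(\rho'),\,\lambda(\rho)-M],\\
&\text{exits end in }[\omega(\rho)+M,\,\omega(\rho')].
\end{aligned}\tag{5}
$$

Call a route *proper* if its only chord is a new direct chord, or if its chords are exactly the entry, links, and exit of one traversal of a new module. In the second case its skip is $s_0-X$.

Give the new chords preliminary costs $c'_e$. A direct chord with skip $s$ gets $s^2$. For a module, use its own costs and distribute the additional term $s_0^2-2s_0X$ over its chords. By (M1), for each $\rho<s\le\rho'$, the least preliminary cost of a proper route with skip $s$ is exactly $s^2$.

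**Step 3: Penalising the other routes.** For a new module $\mu$, let $p_\mu$ be the number of vertices of $I$ to its left. Give its segments *heights* in $(p_\mu,p_\mu+\frac12)$, strictly increasing from left to right. Heights then increase across all the new segments.

New entries and direct chords start at height $0$. New exits and direct chords end at height $\rho+\frac12$. The *rise* of a new chord is its final height minus its initial height. Define its penalty by

$$
\kappa_e=(\text{number of vertices skipped by }e)-(\text{rise of }e).
$$

Every penalty is positive, as the four cases show.

- A link skips at least one vertex and rises by less than $\frac12$.
- By (5), an entry skips at least $p_\mu+1$ vertices. It rises by less than $p_\mu+\frac12$.
- By (5) and (M3), an exit skips at least $\rho-p_\mu-M/10+M\ge\rho-p_\mu+1$ vertices. It rises by less than $\rho-p_\mu+\frac12$.
- A direct chord skips at least $\rho+1$ vertices and rises by $\rho+\frac12$.

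Let $P$ be a route that uses a new chord, and let $\kappa(P)$ be the total penalty of its new chords. We claim that

$$
\kappa(P)\ge s(P)-\rho-\tfrac12,\quad\text{with equality exactly when }P\text{ is proper}.\tag{6}
$$

Every chord starts at a nonpositive integer and ends either in a segment of its own stage or at a positive integer. New entries start to the left of all segments. So do new direct chords, which start at or below $-\rho'/4$. Hence all new chords of $P$ precede its old chords, and their height intervals have disjoint interiors and occur in increasing order. Moreover, $s(P)-\kappa(P)$ is the total rise of the new chords plus the number of vertices skipped by the old ones.

Suppose first that the last new chord is an exit or a direct chord. Then $P$ uses no old chord, and its total rise is at most $\rho+\frac12$. Equality holds exactly when the height intervals tile $[0,\rho+\frac12]$, that is, when $P$ is proper.

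Suppose instead that the last new chord ends in a segment of $\mu$. Then the total rise is less than $p_\mu+\frac12$, and the old chords skip at most $\rho-p_\mu$ vertices. The inequality is therefore strict. This proves (6).

**Step 4: Convexity.** Give each new chord the cost $\Omega\kappa_e+c'_e$. There are finitely many routes, so the following statements hold for sufficiently large $\Omega$. All chord costs are positive, $\phi$ is unchanged on $\{0,\dots,\rho\}$, and by (6),

$$
\phi(s)=\Omega\bigl(s-\rho-\tfrac12\bigr)+s^2\qquad(\rho<s\le\rho').
$$

Where they are defined, the second differences at $\rho$ and $\rho+1$ are $\Omega/2+O(1)$ as $\Omega\to\infty$. The later ones equal $2$. This completes the stage.

The total number of chords is $O(Q^2\log^2m)=\exp(O(\sqrt{\log m}))$. ∎

### S4. Proofs of Theorems 1 and 2

Take the ladder of Lemma 2, with $r$ chords, and choose a route $P_s$ attaining each $\phi(s)$. Consider the following inequalities in the chord costs:

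$$
c_e\ge1,\qquad c(P)\ge c(P_{s(P)}),\qquad c(P_{s-1})-2c(P_s)+c(P_{s+1})\ge1 .
$$

A large multiple of the original costs satisfies them. Their coefficients are integers of absolute value at most $2$. By Cramer's rule, a vertex of this polyhedron has $c_e\le(2r)^r$ for all $e$. Use these costs, and set $\phi(m)=2\phi(m-1)+1$. All second differences of $\phi$ on $\{0,\dots,m\}$ are now at least $1$.

Given $\Lambda\ge2$, put $\Theta=(16\Lambda^3)^m$ and $\varepsilon=\Theta^{-5}$. Give each ring arc the weight $1$ and each chord the weight $\varepsilon^{c_e}$. Then multiply the weights of all arcs leaving the hub by $\varepsilon^{-\phi(m)}$. There are $m+r$ active blocks, and the only within-population block is the chord $0\to m$.

**Lemma S3.** *With these weights, $E$ and $S$ hold in (1) whenever the following conditions are satisfied.*

- *(R1) On every ring arc, $A_eB_e<0$ and $|A_e|,|B_e|\in[\Lambda^{-1},\Lambda]$.*
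- *(R2) On every chord, $|A_e|,|B_e|\le\Lambda$ and $|A_e-B_e|\ge\Lambda^{-1}$.*
- *(R3) The signs $\sigma_e=\operatorname{sgn}(A_e-B_e)$ have product $-1$ around the ring, and each chord's sign is the product of the ring signs that it bypasses.*

*Proof.* Solve $f_i=0$ for the variable in its ring term. This gives

$$
x_{i+1}=\frac{|B_e|}{|A_e|+|B_e|}+h_i(x),\qquad e=(i,i+1),
$$

with indices modulo $m$. The first term is at distance at least $1/(2\Lambda^2)$ from $0$ and $1$. The affine function $h_i$ comes from the chords. On the unit cube, both its absolute value and its Lipschitz constant in the maximum norm are at most $m\varepsilon\Lambda^2\le1/(4\Lambda^2)$.

These equations therefore define a contraction of the cube. Hence $C$ is invertible, and every $x_i^*$ lies in $[1/(4\Lambda^2),\,1-1/(4\Lambda^2)]$. In particular, on every arc,

$$
(8\Lambda^3)^{-1}\le|J_e|/w_e\le8\Lambda^3 .
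$$

By (R3), every route has $J(P)<0$. There are at most $2^m$ routes, and the weights along $P$ have product $\varepsilon^{c(P)-\phi(m)}$. Thus (2) gives

$$
\varepsilon^{\phi(m)}\det(zI-J)=\sum_{s=0}^m a_sz^s,\qquad \Theta^{-1}\le a_s\,\varepsilon^{-\phi(s)}\le\Theta .
$$

Consequently $a_{s-1}a_{s+1}/a_s^2\le\Theta^4\varepsilon<1/4$ for $0<s<m$. Kurtz's theorem [13] states that a polynomial with positive coefficients satisfying $a_s^2>4a_{s-1}a_{s+1}$ for all such $s$ has only real zeros. These zeros are negative because the coefficients are positive. ∎

At least $m-r$ populations have only their ring block active. For each of them, $E$ requires $A_eB_e<0$. In every model below, these events are independent and have probability at most $1/2$. Hence

$$
\mathbb P(E)\le2^{r-m}.\tag{7}
$$

**Proof of Theorem 1.** Under payoff sampling, the probability of (R1) and (R2) tends to $2^{-m}$ as $\Lambda\to\infty$. Choose $\Lambda$ so that it is at least $2^{-m-1}$.

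Negating one pair $(A_e,B_e)$ preserves the distribution and both conditions, and it reverses $\sigma_e$. Given (R1) and (R2), the signs are therefore independent and uniform, so (R3) has probability $2^{-r-1}$. Lemma S3 and (7) give

$$
\mathbb P(E\cap S)\ge2^{-m-r-2},\qquad \mathbb P(S\mid E)\ge2^{-2r-2}.
$$

These imply (3) for sufficiently large $K$.

Under coefficient sampling, take $w_i'=\eta\,w_{i,i+1}$. Then $f$ has the form (1), with $(A_e,B_e)=(G_e+\eta G_i',\,\eta G_i')$ on the ring arc $e=(i,i+1)$ and $(A_e,B_e)=(G_e,0)$ on chords. On a ring arc,

$$
\mathbb P(A_eB_e<0)=\pi^{-1}\arctan(1/\eta)\longrightarrow\tfrac12\qquad(\eta\to0).
$$

Choose $\eta$ small and then $\Lambda$ large. The same argument applies. ∎

**Proof of Theorem 2.** Give every arc of the same network the weight $1$. We apply Lemma S3 to the normalised pairs $(A_e/w_e,\,B_e/w_e)$, where the $w_e$ are the weights defined above. We have $w_e=1$ except on the chords and on the ring arc leaving the hub. Call these $r+1$ blocks *special*.

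The payoff density is even and nonincreasing in $|t|$, and $\log|\beta|$ is standard Cauchy. Therefore

$$
\mathbb P\bigl(|A_e|\notin[\Lambda^{-1},\Lambda]\bigr)\le\mathbb P(|\beta|<\Lambda^{-1})+2\,\mathbb P(|\beta|>\Lambda/2)=O(1/\log\Lambda),
$$

and the same holds for $B_e$. Choose $\log\Lambda=O(m)$ so that each ordinary ring block satisfies (R1) with probability at least $\frac12(1-1/m)$. All $m-1$ of them do so with probability at least $2^{-m-1}$.

Condition on the ordinary blocks. On each special block, require all four payoffs to have absolute values in $[w_e/2,w_e]$. Prescribe their signs so that $A_eB_e<0$, $|A_e|,|B_e|\in[w_e,2w_e]$, and (R3) holds. The normalised pairs then satisfy (R1)–(R3).

For one special block, this event has probability at least $c(1+\log^2w_e)^{-4}$, where $c>0$ is absolute. Our bounds on the costs and on $\Lambda$ give $|\log w_e|=O(m^2(2r)^{r+1})$. Hence

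$$
\mathbb P(E\cap S)\ge2^{-m}\exp\bigl(-O(r^2\log(2r)+r\log m)\bigr).
$$

Together with (7), this gives (3). ∎

### S5. Proof of Theorem 3

Under coefficient sampling, negating column $j$ of $C$ preserves the distribution and negates only the coordinate $x_j^*$. Thus $x^*$ is equally likely to lie in each of the $2^m$ open orthants, and $\mathbb P(E)\le2^{-m}$. This is the standard symmetry argument; see [14].

For payoff sampling, we use the Kac–Rice formula [15, Ch. 6]. Let $F$ be a smooth Gaussian field from an open subset of $\mathbb R^m$ to $\mathbb R^m$, with uniformly nondegenerate covariance. Its zeros are almost surely nondegenerate, and their expected number is

$$
\int\mathbb E\bigl[\,|\det F'(u)|\;\big|\;F(u)=0\bigr]\,p_{F(u)}(0)\,du ,
$$

where $p_{F(u)}$ is the density of $F(u)$.

We may assume that no row of weights vanishes, since otherwise $\mathbb P(E)=0$. With $u_j=2x_j-1$,

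$$
f_i=\sum_jw_{ij}(G_{ij}u_j+H_{ij}),
$$

where $G=(A-B)/2$ and $H=(A+B)/2$ have independent standard Gaussian entries. Put $\Gamma=(w_{ij}G_{ij})$, $t_j=\sqrt{1+u_j^2}$, and $v_i=\sum_jw_{ij}^2t_j^2$.

By Gaussian regression, each row of $\Gamma$ is the sum of a row with the conditional law given $f_i=0$ and an independent centred vector. The rows are independent, and $|\det|$ is convex in each row. Jensen's inequality, applied row by row, shows that conditioning on $f=0$ cannot increase $\mathbb E|\det\Gamma|$. Therefore

$$
\mathbb P(E)\le\int_{(-1,1)^m}\frac{\mathbb E|\det\Gamma|}{\prod_i\sqrt{2\pi v_i}}\,du .\tag{8}
$$

For fixed $u$, consider the auxiliary system

$$
\sum_jw_{ij}t_j\bigl(G_{ij}\sin\theta_j+H_{ij}\cos\theta_j\bigr)=0,\qquad \theta\in(0,2\pi)^m .
$$

In the variables $\sin\theta_j,\cos\theta_j$, it consists of $m$ linear and $m$ quadratic equations. By Bézout's theorem, it has at most $2^m$ nondegenerate solutions. The field is stationary, and its value at each point is independent of its derivative there. The Kac–Rice formula thus gives

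$$
(2\pi)^m\,\frac{\mathbb E|\det\Gamma|\,\prod_jt_j}{\prod_i\sqrt{2\pi v_i}}\le2^m .
$$

The integrand in (8) is consequently at most $\prod_j(\pi t_j)^{-1}$. The result follows from $\int_{-1}^1(1+u^2)^{-1/2}\,du=2\log(1+\sqrt2)$. ∎

### S6. Proof of Theorem 4

We use Gusfield's bound [16], as stated in [10]. In an acyclic digraph on $\nu$ vertices whose arc costs are affine in one parameter, the least cost of a path between two fixed vertices has at most $\nu^{\log_2\nu+O(1)}$ linear pieces.

Since $\det J\ne0$ and no two cycles are disjoint, the digraph of $J$ has a Hamiltonian cycle. Cut this cycle at the common vertex. Every other arc then points forward, because otherwise some cycle would avoid that vertex. The digraph is thus a ladder with $r$ chords, and it has at most $2^r$ routes.

Let $a_s$ be the coefficient of $z^s$ in $\det(zI-J)$. Stability gives $a_s>0$, so every skip occurs and $m\le2^r$. By (2), $a_s=\sum_{s(P)=s}|J(P)|$ for $s<m$. For $0\le j\le\lfloor(m-1)/2\rfloor$, put

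$$
F(j)=\log a_{2j},\qquad \psi(j)=\max_{s(P)=2j}\log|J(P)| .
$$

Then $F-r\le\psi\le F$.

By the Hermite–Biehler theorem, $\sum_ja_{2j}y^j$ has only real zeros. Newton's inequalities give $a_{2j}^2\ge(1+1/j)\,a_{2j-2}a_{2j+2}$, so the second differences of $F$ are at most $-1/m$. In particular $F$ is concave, and the least concave majorant $\widehat\psi$ of $\psi$ also lies between $F-r$ and $F$.

If $\widehat\psi$ is affine on $[j-h,j+h]$ for integers $j$ and $h$, then

$$
\frac{h^2}{2m}\le F(j)-\frac{F(j-h)+F(j+h)}2\le r .
$$

Hence $\widehat\psi$ has at least $c'\sqrt{m/r}$ vertices, for an absolute constant $c'>0$. Each vertex gives a different linear piece of

$$
t\longmapsto\min_{s(P)\text{ even}}\bigl(t\,s(P)-\log|J(P)|\bigr).
$$

Suppress the vertices that meet no chord, and duplicate the others to record the parity of the skip. The displayed function becomes a parametric shortest-path cost on $O(r)$ vertices. Gusfield's bound yields $\sqrt{m/r}\le r^{O(\log r)}$, so $\log m=O(\log^2r)$. ∎
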